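\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\begin{document}
\begin{frontmatter}
\title{The unhappy minority in random matching games with growing information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Laureti and Zhang observed that new acquaintances lower the average energy of a marriage game, but leave a minority worse off. We ask how far this minority can be reduced. There are $N\to\infty$ men and as many women, with independent uniform preferences. Each pair is acquainted with probability $\alpha\ge 3\ln^2N/N$, and everybody must be married. As $\alpha$ grows, a matchmaker can keep the energy at $O(\sqrt{N/\alpha})$ without hurting anyone. To keep it below $c\sqrt{N/\alpha}$, with $c<1$, over a long enough range of $\alpha$, he must hurt a positive fraction of the agents. If he starts from a stable matching, $\alpha$ must more than double before he can save a positive fraction of the energy without losers. Below this threshold we find the exact saving per loser, in the limit of a small fraction $p$ of losers. At the threshold the saving is of order $p^{2/3}$.
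\end{abstract}
\end{frontmatter}

\section{Winners and losers in a growing market}

In the Marriage Problem \cite{GS}, men and women stand for any two groups that gain from being paired, such as workers and firms. When they come to know more of each other, better pairs become available. Forming these pairs means breaking old ones, and the abandoned partners may lose.

Laureti and Zhang \cite{LZ}, building on \cite{Z}, studied agents who know a fraction $\alpha$ of the other side. For their First Choice procedure they found that the average rank of a partner, or \emph{energy}, falls like $\sqrt{N/\alpha}$. Their simulations show that each increase of $\alpha$ creates an \emph{unhappy minority}. They also argued that a matchmaker can do about 19\% better than the best stable matching.

Here we ask whether the benefits of information and of the matchmaker can be had without the minority. We consider two situations. In the first, the matchmaker runs the market while $\alpha$ grows. He can avoid all losers at the cost of a constant factor in the energy, but he cannot then keep his advantage over stable matchings. In the second, he inherits a stable market and receives additional information. The possible gains then undergo a phase transition when the number of acquaintances doubles.

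Much is known about a single random stable matching. Its energy was studied in \cite{P92,ODMZ}, and the exponential law of individual energies in \cite{DO,ABZ}. Pittel \cite{P24} determined when random acquaintances suffice to marry everybody. The response to perturbations has been examined numerically in \cite{BHN}, and rigorously for symmetric energies in \cite{ADS}. Those works compare one stable or almost stable matching with another. The closest result to ours is \cite{O}: almost every agent on one side can be made better off than in a stable matching, at no cost to that side. There, the losses of the other side are not counted. We know of no earlier bound on the number of losers in this model that counts both sides and holds for every matchmaker.

\section{Average satisfaction with growing information}

We use continuous variables, as in Section 3 of \cite{LZ}. Each pair $(m,w)$ carries three numbers $x_{mw},y_{mw},\tau_{mw}$, all independent and uniform on $[0,1]$. If the two marry, the man has energy $x_{mw}$ and the woman has energy $y_{mw}$. Multiplied by $N$, these play the role of ranks. The pair is acquainted at information level $\alpha$ if $\tau_{mw}\le\alpha$, and such pairs form the graph $G_\alpha$.

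A \emph{matching} always marries all $2N$ agents. We write $X$ and $Y$ for the total energies of its men and women, so that
\[
\epsilon=(X+Y)/2
\]
corresponds to the average rank per person. A matching in $G_\alpha$ is \emph{stable} if no acquainted pair \emph{blocks} it, that is, prefers each other to their partners.

Throughout, $\alpha$ may depend on $N$ and satisfies $\alpha\ge\alpha_{\min}=3\ln^2N/N$. In this range a stable matching that marries everybody exists with probability tending to one (w.h.p.) \cite[Theorem 1.4]{P24}. We shall see that w.h.p.\ all of them satisfy $\alpha XY\sim N$. Those that treat the sexes equally thus have $\epsilon\sim\sqrt{N/\alpha}$, and none does better. The estimate of \cite{ODMZ} for the Ground State, rescaled to level $\alpha$, is $0.81\sqrt{N/\alpha}$. We use this last figure only for illustration.

\subsection{Following the market}

A \emph{schedule} assigns a matching $M_\alpha\subseteq G_\alpha$ to each $\alpha$ in an interval. It \emph{hurts} an agent whose energy is higher in $M_{\alpha'}$ than in $M_\alpha$ for some $\alpha<\alpha'$.

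\begin{Th}\label{one}
(a) Fix $R>1$ and $c<\frac{1+\ln R}{2+\ln R}$. There is $\eta>0$ such that, for $\alpha_{\min}\le\alpha_0\le1/R$, the following holds w.h.p. Every schedule with $\epsilon(M_\alpha)\le c\sqrt{N/\alpha}$ on all of $[\alpha_0,R\alpha_0]$ hurts more than $\eta N$ agents.

(b) There are an absolute constant $C$ and a rule, using at each moment only the pairs already acquainted, that w.h.p.\ yields a schedule on $[\alpha_{\min},1]$ which hurts nobody and has $\epsilon(M_\alpha)\le C\sqrt{N/\alpha}$ throughout.
\end{Th}

Part (a) covers matchmakers who know all future acquaintances. Its bound on $c$ tends to the stable value $1$ as $R$ grows, and already exceeds $0.81$ at $R=27$.

\subsection{Reforming a stable market}

Now let $M$ be stable in $G_\alpha$, and let information grow to $(1+\delta)\alpha$. For a matching $M'\subseteq G_{(1+\delta)\alpha}$, stable or not, let $p_u$ be the fraction of the $2N$ agents who are worse off than in $M$. Define the \emph{gain} by
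\[
g=1-\frac12\left(\frac{X'}{X}+\frac{Y'}{Y}\right).
\]
When $X=Y$, this is the relative decrease of $\epsilon$. Let $g_M(p)$ be the largest gain of any $M'$ with $p_u\le p$. For $\delta<1$ put
\begin{equation}\label{gamma}
\gamma(\delta)=\min_{0<\beta<1-\sqrt\delta}\frac1\beta\ln\frac1{z(\beta)},\qquad
z(\beta)=\frac{\beta}{1-\beta}\left(\sqrt{\frac{1+(1-\beta)^2}{1+\delta}}-1\right).
\end{equation}
We have $0<z(\beta)\le\beta(1-\beta)/2\le1/8$, and $z$ tends to zero at both ends of the interval. So the minimum is attained, and $\gamma(\delta)\ge\ln8/(1-\sqrt\delta)$. Numerically, $\gamma(0)\approx3.16$ and $\gamma(1/2)\approx19.9$.

\begin{Th}\label{two}
Fix $\delta\ge0$ and let $\alpha_{\min}\le\alpha\le1/(1+\delta)$. Each of the following bounds holds w.h.p.\ for all stable matchings $M$ of $G_\alpha$ at once.

(a) If $\delta<1$, every $M'$ satisfies $g\le\gamma(\delta)\,p_u+o(1)$. If moreover $p_u=0$, then $M'$ changes only $O(\ln N)$ couples.

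(b) The constant is optimal. For $\delta<1$ and $0<\gamma'<\gamma(\delta)$ there is $p_0>0$ such that $g_M(p)\ge\gamma'p$ for each fixed $p\in(0,p_0]$.

(c) If $1\le\delta\le2$ and $p\in[0,1]$ is fixed, then, with absolute constants $c_1,c_2>0$,
\[
c_1\left[(\delta-1)^2+p^{2/3}\right]\le g_M(p)\le c_2\left[(\delta-1)^2+p^{2/3}\right]+o(1).
\]
\end{Th}

Since $g_M$ is nondecreasing in $\delta$, a gain bounded away from zero is possible without losers exactly when $\delta>1$.

\section{Matchmaker}

\subsection{The price of hurting nobody}

We prove Theorem \ref{one}(a) by counting schedules backwards in time. In that direction, the energy of an agent who is never hurt is a sum of positive increments, and these can be integrated separately.

Fix an integer $n$, and put $r=R^{1/n}$, $\alpha_k=r^k\alpha_0$ and $B_k=\sqrt{\alpha_kN}$ for $0\le k\le n$. Let $\lambda_0=B_0$ and $\lambda_k=B_k-B_{k-1}$. Then $\lambda_k\ge B_k/D$, where $D=(1-r^{-1/2})^{-1}$. For a sequence of matchings $M_0,\dots,M_n$ define
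\[
H=\sum_{k=0}^n\lambda_k(X_k+Y_k).
\]
Let $0<\eta<1$ and let $S$ be a set of $\lfloor\eta N\rfloor$ agents. Let $Z_S$ be the sum of $e^{-H}$ over the sequences with $M_k\subseteq G_{\alpha_k}$ that hurt nobody outside $S$.

Consider the expected contribution of one sequence. A \emph{spell} of a pair is a maximal interval $[j,k]$ of indices during which it is married. The last spell of each pair is called \emph{final}. If a pair has two spells, then almost surely both its members are hurt. We may therefore assume that both lie in $S$.

Take an agent outside $S$ whose spells end at $k_1<\dots<k_l=n$. The corresponding energies must satisfy $t_1>\dots>t_l>t_{l+1}:=0$, and they contribute $\sum_iB_{k_i}(t_i-t_{i+1})$ to $H$. Integration over these energies gives at most $\prod_iB_{k_i}^{-1}$.

For an agent in $S$ we keep one term of $H$ for each final spell $[j,k]$, namely the term of index $k$. Integration gives at most $1/\lambda_k\le D/B_k$ per final spell.

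The pair of a final spell $[j,k]$ must also lie in $G_{\alpha_j}$, which has probability $\alpha_j$. All the variables involved are independent. Apart from the factors $D$, each final spell thus contributes
\[
\alpha_j/B_k^2=r^{-(k-j)}/N.
\]
Let $f_k$ count the couples of $M_k$ that occur in no later matching. There are $N+\sum_{k<n}f_k$ final spells. The sum of $k-j$ over all spells is $\sum_{k<n}|M_k\cap M_{k+1}|$, and non-final spells account for at most $n|S|$ of it. Hence the sequence contributes at most
\begin{equation}\label{seq}
(Dr)^{(n+1)|S|}\,N^{-N}\prod_{k<n}r^{-|M_k\cap M_{k+1}|}N^{-f_k}.
\end{equation}

We sum (\ref{seq}) over $M_0$, then over $M_1$, and so on. Given the later matchings, $M_k$ consists of $i$ couples of $M_{k+1}$, of $t\le|S|$ other couples that occur later, and of $f=N-i-t$ remaining ones. The second group can be chosen in at most $(n+1)^{|S|}$ ways in all, and the third in at most $f!$ ways. Since $f!\,t!\le(N-i)!$,
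\[
\frac{f!}{N^f}\le\frac{N^t}{t!}\,\frac{(N-i)!}{N^{N-i}}\le(e/\eta)^{\eta N}\frac{(N-i)!}{N^{N-i}}.
\]
Up to the factor $((n+1)e/\eta)^{\eta N}$, the sum over $M_k$ is therefore at most
\[
\sum_i\binom Ni r^{-i}\frac{(N-i)!}{N^{N-i}}\le\frac{N!}{N^N}e^{N/r}\le e\sqrt N\,e^{-N(1-1/r)}.
\]
The last sum, over $M_n$, gives $N!/N^N\le e\sqrt Ne^{-N}$. There are at most $(2e/\eta)^{\eta N}$ sets $S$, so
\[
\E\sum_SZ_S\le\exp\left\{-N\left[1+n(1-1/r)-\varphi(\eta)\right]+O(\ln N)\right\}.
\]
Here $\varphi(\eta)>0$ tends to zero with $\eta$, for fixed $n$ and $R$. By Markov's inequality, w.h.p.\ every schedule that hurts at most $\eta N$ agents has
\[
H/N\ge1+n(1-1/r)-2\varphi(\eta).
\]
On the other hand, the bounds $\epsilon(M_{\alpha_k})\le c\sqrt{N/\alpha_k}$ give
\[
H/N\le2c\left[1+n(1-r^{-1/2})\right].
\]
As $n\to\infty$, the quantity $1+n(1-1/r)$ tends to $1+\ln R$, while the upper bound tends to the smaller number $c(2+\ln R)$. Choosing $n$ large and then $\eta$ small makes the two bounds incompatible. This proves Theorem \ref{one}(a).

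\subsection{A harmless rule}

A very lucky husband is hard to move, and his wife is then tied to him. The following rule avoids this by giving spouses comparable energies.

Say that a pair has \emph{grade} $j$ if both its energies lie in $(2^{-j-1},2^{-j}]$. At $\alpha_{\min}$, start from a matching of grade $0$ pairs. One exists w.h.p., because these pairs form a random bipartite graph whose edge probability $\alpha_{\min}/4$ exceeds $2\ln N/N$ \cite{ER}. Whenever some couples of grade $j$ can be rearranged cyclically into acquainted couples of grade $j+1$, do so. Let $M_\alpha$ be the matching reached when no such move is left. Every move strictly benefits all those involved, so the process terminates and nobody is hurt.

Let $\bar\alpha\in(\alpha/2,\alpha]$ be a power of $2$, and put $d_j=\bar\alpha N4^{-j-2}$. A pair lies in $G_{\bar\alpha}$ and has grade $j+1$ with probability $d_j/N$. Suppose $d_j\ge1$ and let $t=\lceil10Nd_j^{-3/4}\rceil$, so that $t\ge10N^{1/4}$. The probability that some $t$ men and $t$ women span no such pair is at most
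\[
(eN/t)^{2t}e^{-d_jt^2/N}\le\exp\left\{t\left(\tfrac32\ln d_j-10d_j^{1/4}\right)\right\}\le e^{-4t}.
\]
So w.h.p.\ this happens for none of the $O(\ln^2N)$ choices of $(\bar\alpha,j)$.

Among the grade $j$ couples of $M_\alpha$, draw an arc from one couple to another if the husband of the first and the wife of the second form an acquainted pair of grade $j+1$. This digraph is acyclic. If it had $2t$ or more vertices, no arc would lead from the last $t$ to the first $t$ in a topological order, which we have just excluded. Hence there are fewer than $2t\le22Nd_j^{-3/4}$ couples of grade $j$.

The grades with $d_j<1$ contain at most $N$ couples in total. Since $2^{-j}=4\sqrt{d_j/(\bar\alpha N)}$,
\[
\epsilon(M_\alpha)\le4\sqrt{N/\bar\alpha}\,\Big(1+22\sum_{j:\,d_j\ge1}d_j^{-1/4}\Big).
\]
The sum is geometric and less than $4$. This proves Theorem \ref{one}(b).

\section{Individual energies in a stable state}

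For Theorem \ref{two} we need to know how the market looks from an arbitrary stable matching. We compare it with a model in which the energies are independent exponentials. The starting point is Knuth's integral \cite{K}, in the form given in \cite{P24}. Transferring rare events from a planted model is a standard device \cite{AC}.

For $a>0$ put $b=1/(\alpha Na)$. Call $a$ \emph{admissible} if $1/a$ and $1/b$ are both at least $\frac12\ln N$. For such $a$ define a law $Q_a$ as follows. Man $i$ is acquainted with and married to woman $i$, with energies $a\xi_i$ and $b\zeta_i$. The \emph{weights} $\xi_i,\zeta_i$ are independent exponentials of mean one, conditioned on
\[
\xi_i\le\min(1/a,\ln^2N),\qquad\zeta_i\le\min(1/b,\ln^2N).
\]
Given the weights, the other pairs are independent. Each has its original law, conditioned not to block in $G_\alpha$.

The \emph{scale} $a(M)$ of a matching is $\sqrt{X/(\alpha NY)}$, rounded down to an integer power of $1+1/N$.

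\begin{Le}\label{transfer}
For each $a$, let $\mathcal B_a$ be a property of an instance with a distinguished matching, invariant under relabelling. The probability that some stable matching $M$ of $G_\alpha$ has an inadmissible scale, or has property $\mathcal B_{a(M)}$, is at most
\[
o(1)+N^2\sup_{a\ \mathrm{admissible}}Q_a(\mathcal B_a)^{1/2}.
\]
\end{Le}

\noindent\emph{Proof.} W.h.p.\ all energies exceed $N^{-3}$, so only $O(N\ln N)$ scales need be considered. The expected number of stable matchings has, in the energies $x_i,y_i\in[0,1]$ of the couples, the density
\[
N!\,\alpha^N\prod_{i\ne j}(1-\alpha x_iy_j)\le e\sqrt N(\alpha N)^N\exp\Big(-N-\alpha XY+\alpha\sum_ix_iy_i\Big).
\]
If the scale is $a$, then for some $0\le t\le1/N$,
\[
X/a+Y/b=2\sqrt{\alpha NXY}\cosh t\le N\cosh^2t+\alpha XY\le N+\alpha XY+1.
\]
Write $x_i=a\xi_i$ and $y_i=b\zeta_i$. The density is then at most
\[
e^2\sqrt N\cdot(ab)^{-N}e^{-X/a-Y/b}\cdot\Psi,\qquad\Psi=\exp\sum_i\min(\xi_i\zeta_i/N,1).
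\]
The middle factor is the density under which the weights are unconditioned independent exponentials. Under that law, $\E\Psi^2\le(1+7/N)^N\le e^7$. By Cauchy--Schwarz, an event of probability $P$ under that law is realised by $O(\sqrt{NP})$ stable matchings of scale $a$, in expectation.

If $a$ is inadmissible, the event that all $x_i,y_i\le1$ has $P\le e^{-\sqrt N}$. The event that some weight exceeds $\ln^2N$ has $P\le2Ne^{-\ln^2N}$. What remains of $\mathcal B_a$ has $P\le Q_a(\mathcal B_a)$. Summing over the scales completes the proof. $\Box$

\medskip
From now on we work under $Q_a$, and all estimates are uniform in admissible $a$. By Lemma \ref{transfer}, failure probabilities $O(N^{-5})$ suffice. We write w.o.p.\ (with overwhelming probability) when the failure probability is smaller than every power of $1/N$. By Hoeffding's inequality, w.o.p.\ $X\sim aN$ and $Y\sim bN$. This gives the relation $\alpha XY\sim N$ quoted above.

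For $i\ne j$, draw an \emph{arc} $i\to j$ if man $i$ and woman $j$ are acquainted at level $(1+\delta)\alpha$. Its \emph{marks} are the rescaled benefits they would get from marrying:
\[
u=\xi_i-x_{ij}/a,\qquad v=\zeta_j-y_{ij}/b.
\]
Let $\nu\in\{0,1,2\}$ be the number of negative marks, and call the arc \emph{happy} if $\nu=0$. By stability, a happy arc must be a new acquaintance. Put $\kappa(u,v)=\delta$ if $u,v>0$, and $\kappa(u,v)=1+\delta$ otherwise. Given the weights, the arc is present with marks $(u,v)$ with density
\begin{equation}\label{arc}
\frac{\kappa(u,v)}{N-\xi_i\zeta_j}\qquad\text{on}\quad\xi_i-\frac1a<u<\xi_i,\quad\zeta_j-\frac1b<v<\zeta_j.
\end{equation}
Averaged over $\xi_i$ and $\zeta_j$, this is at most $(1+o(1))/N$ times the density of
\[
d\mu=\kappa(u,v)\,e^{-u_+-v_+}\,du\,dv,\qquad u_+=\max(u,0).
\]

A matching $M'$ is a family of disjoint directed cycles. Let $k$ be its number of arcs, and let $V=\sum\nu$ and $\Gamma=\sum(u+v)$, the sums being over these arcs. Then $p_u=V/2N$ and $\Gamma=(X-X')/a+(Y-Y')/b$. So w.o.p.
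\begin{equation}\label{conv}
g=\Gamma/2N+o(1)\qquad\text{whenever $g\ge0$ or $\Gamma\ge0$,}
\end{equation}
because $X'/X$ and $Y'/Y$ are then bounded.

At most $N^k$ permutations move exactly $k$ couples. Different arcs of a permutation involve different men and different women, so they are independent. For every nonnegative function $f$ of the marks we obtain
\begin{equation}\label{count}
\E\sum_{M'\text{ with }k\text{ arcs}}\ \prod_{\text{arcs}}f(u,v)\le\Big((1+o(1))\int f\,d\mu\Big)^k,
\end{equation}
where the $o(1)$ does not depend on $k$.

\section{Unhappy minority}

\subsection{The gain per loser}

Let $\delta<1$ and $\gamma=\gamma(\delta)$. For $0<\beta<1$ and $z>0$, direct integration gives
\begin{equation}\label{Lambda}
\Lambda(\beta,z):=\int e^{\beta(u+v)}z^\nu\,d\mu=(1+\delta)\left(\frac1{1-\beta}+\frac z\beta\right)^2-\frac1{(1-\beta)^2}.
\end{equation}
This increases with $z$, and it equals $1$ at the value $z(\beta)$ of (\ref{gamma}).

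Let $\beta_*$ attain the minimum in (\ref{gamma}), and let $\gamma''>\gamma$. Then $\Lambda(\beta_*,e^{-\beta_*\gamma''})<1$, so summing (\ref{count}) over $k$ gives
\[
\E\sum_{M'}e^{\beta_*(\Gamma-\gamma''V)}=O(1).
\]
With probability $1-O(N^{-5})$, every $M'$ therefore has $\Gamma\le\gamma''V+5\beta_*^{-1}\ln N$. By (\ref{conv}), and since $\gamma''>\gamma$ is arbitrary, $g\le\gamma p_u+o(1)$.

The happy marks have $\mu$-measure $\delta$. The expected number of $M'$ with $k$ arcs and no loser is thus at most $(\delta+o(1))^k$. Its sum over $k$ larger than a suitable multiple of $\ln N$ is $O(N^{-5})$. This proves Theorem \ref{two}(a).

\subsection{Long cycles}

Both of our constructions use depth-first search, as in \cite{AKS,KS}. We also use McDiarmid's inequality \cite{McD}. If a function of $m$ independent variables changes by at most $d$ when one variable is changed, it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(md^2)}$.

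First reveal all the $\zeta_j$. During the search, some couples are declared \emph{touched}. To \emph{open} a touched couple $i$ is to reveal $\xi_i$ and the arcs from $i$ to untouched couples. Each couple is opened at most once. By (\ref{arc}), the weight $\xi_i$ of an unopened couple is independent of everything revealed so far.

The search keeps a stack and runs in rounds. A round removes the top couple from the stack, or touches a new root if the stack is empty. It opens this couple, and possibly others touched during the round. It then pushes some newly touched, unopened couples, called its \emph{children}. Each child is reached from its parent by a directed path through couples touched in that round. A line of descent thus gives a directed path without repeated couples.

\begin{Le}\label{search}
Let $Z\ge0$ be a bounded integer random variable, not depending on $N$, with $\E Z>1$. Let $q$ be the survival probability of the branching process with offspring law $Z$, and let $T=\Theta(N)$. Suppose that w.o.p., whichever children are discarded along the way, in each of the first $T$ rounds the number of children, given the past, stochastically dominates $Z$.

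Then w.o.p.\ the search finds a line of descent with at least $qT/2$ members. Moreover, select two disjoint stretches of this line, each with $\Theta(N)$ members, using only what has been revealed. W.o.p.\ an arc with marks in $(-1,0)$ leads from the later stretch to the earlier one. If $\delta>0$, so does a happy arc.
\end{Le}

\noindent\emph{Proof.} Discard children at random so that their numbers are independent copies $Z_1,Z_2,\dots$ of $Z$. After round $T$, or after the domination fails, continue the sequence with dummy copies. The couple of round $t\le T$ lies on the line leading to the couple of round $T$ if
\[
\sum_{l=t}^{t'}(Z_l-1)\ge0\qquad\text{for all }t'\ge t.
\]
This event has probability $q$. Let $J_t$ indicate the same event restricted to $t'\le t+N^{1/4}$. The steps are bounded and have positive mean, so w.o.p.\ the two events agree for all $t\le T$. The sum $\sum_{t\le T}J_t$ has mean at least $qT$, and each $Z_l$ affects at most $N^{1/4}+1$ of its terms. McDiarmid's inequality gives the first claim.

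Pairs leading from a later member of the line to an earlier one have never been examined. Now reveal all the weights. For a large constant $K_0$, w.o.p.\ the number of couples with a weight outside $[1/K_0,K_0]$ is less than half the size of either stretch. This leaves $\Theta(N^2)$ independent pairs. By (\ref{arc}), each gives an arc of the required kind with probability at least a constant times $1/N$. $\Box$

\subsection{Attaining the bound}

We prove Theorem \ref{two}(b). The idea that a first moment bound can be exact for long cheap paths comes from branching random walks \cite{B} and from the mean-field path problem \cite{A}.

Give each arc the score $\sigma=u+v-\gamma\nu$. By (\ref{gamma}) and (\ref{Lambda}), the smooth function $\beta\mapsto\int e^{\beta\sigma}d\mu$ is at least $1$ near $\beta_*$, and equals $1$ at $\beta_*$. Hence $d\hat\mu=e^{\beta_*\sigma}d\mu$ is a probability measure under which $\sigma$ has mean zero and finite positive variance. Let $\rho>0$ be the mean of $\nu$ under $\hat\mu$.

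Fix a small $\theta>0$. Call a path of $\ell$ arcs \emph{good} if all its marks lie in $(-K,K)$ and
\[
\sum\sigma>-\theta\ell,\qquad\Big|\sum\nu-\rho\ell\Big|<\theta\ell.
\]
Take first $K=\infty$. Under $\hat\mu^{\otimes\ell}$, the central limit theorem and the law of large numbers show that a path is good and has $\sum\sigma<-\sqrt\ell$ with probability bounded away from zero as $\ell\to\infty$. The $\mu^{\otimes\ell}$-measure of the good paths is therefore at least a constant times $e^{\beta_*\sqrt\ell}$. Fix $\ell$, and then a finite $K$, so that this measure exceeds $2$.

Consider an ideal random tree. Each vertex independently draws an exponential $\xi$ of mean one. Its outgoing marks then form a Poisson process on $(-K,K)^2$ with intensity $\kappa(u,v)\mathbf 1_{u<\xi}\,e^{-v_+}$. The mean intensity is $\mu$, so on average more than $2$ good paths start at the root. Replace their number by zero if the first $\ell$ generations contain more than $K'$ vertices. For $K'$ large, the resulting variable $Z^*\le K'$ has mean above $3/2$.

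In the real search, a round explores the arcs with marks in $(-K,K)$ breadth-first, down to depth $\ell$, touching the couples it reaches. It stops with no children if it would touch more than $K'$ couples. Otherwise its children are the ends of the good paths.

W.o.p.\ the empirical distribution function of the $\zeta_j$ is uniformly within $o(1)$ of the exponential one. Suppose that at most $\eta N$ couples have been touched. When a couple is opened, each untouched couple receives an arc of the explored kind independently, with probability $O(K^2/N)$. By (\ref{arc}), unless $\xi_i>1/a-K$, which has probability $o(1)$, the total intensity of the marks is
\[
\kappa(u,v)\mathbf 1_{u<\xi_i}\left(e^{-v_+}+O(\eta)+o(1)\right).
\]
One opening is thus within $O(K^2\eta)+o(1)$ of the ideal one in total variation. A round makes at most $K'+1$ openings. For $\eta$ small, its number of children is therefore within $1/(4K')$ of $Z^*$ in total variation. So it dominates a fixed bounded variable of mean above $5/4$. Lemma \ref{search} applies with $T=\lfloor\eta N/(K'+1)\rfloor$, and gives a path made of $\Theta(N)$ consecutive good paths.

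For $p$ small enough, we can keep the first
\[
m_0=\left\lfloor\frac{2Np-2}{(\rho+\theta)\ell}\right\rfloor
\]
of these good paths. Close a cycle with an arc from the last $\lfloor\theta m_0\rfloor$ members of this line to the first $\lfloor\theta m_0\rfloor$. The cycle contains between $(1-2\theta)m_0$ and $m_0$ good paths, and one further arc with marks in $(-1,0)$. It has $V\le2Np$ and
\[
\frac{\Gamma}{2N}\ge(1-2\theta)\,\frac{\gamma(\rho-\theta)-\theta}{\rho+\theta}\,p-o(1).
\]
For $\theta$ small, the coefficient of $p$ exceeds $\gamma'$. With (\ref{conv}), this proves Theorem \ref{two}(b).

\subsection{At and above the threshold}

Let $1\le\delta\le2$. The happy arcs alone are now critical or supercritical.

\medskip\noindent\emph{Upper bound.} We have $\Lambda(\frac12,1)\le44<e^4$, so (\ref{count}) gives $\E\sum_{M'}e^{\Gamma/2-4k}=O(1)$. With probability $1-O(N^{-5})$, every $M'$ thus has
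\begin{equation}\label{linear}
\Gamma\le8k+10\ln N.
\end{equation}

Fix an integer $L\ge1$. Let $F$ count the couples at the centre of a directed walk of $2L$ happy arcs. A couple moved by $M'$ is either counted by $F$, or lies within $L$ steps along its cycle of an arc that is not happy. Hence
\begin{equation}\label{core}
k\le F+2LV.
\end{equation}

The mean of $F$ is found as for ordinary random digraphs \cite{Ka}. The number of happy arcs leaving $i$ is asymptotically Poisson with mean $\delta\xi_i$, and their heads carry fresh weights $\xi$. The forward exploration to depth $L$ therefore converges to a branching process. Its probabilities $q_l$ of reaching depth $l$ satisfy $q_0=1$ and $q_{l+1}=\delta q_l/(1+\delta q_l)$, whence
\[
q_L=\Big(\sum_{l=0}^L\delta^{-l}\Big)^{-1}\le1-\frac1\delta+\frac1{L+1}.
\]
The backward exploration has the same limit, with $\zeta$ in place of $\xi$. The two explorations meet, or meet themselves, with probability $o(1)$. Since $\xi_i$ and $\zeta_i$ are independent, $\E F=(q_L^2+o(1))N$.

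For concentration, take independent uniform variables $U_{ij}$, and let $i\to j$ be a happy arc when $U_{ij}\le\delta\xi_i\zeta_j/(N-\xi_i\zeta_j)$. Then $F$ is a function of the $N$ independent blocks $(\xi_i,\zeta_i,(U_{ij})_j)$. W.o.p.\ all in-degrees and out-degrees are at most $\ln^5N$.

Compare two configurations with this degree bound. A couple counted in only one of them lies, in that one, within $L$ steps of a changed block. So on these configurations $F$ is Lipschitz for the Hamming distance, with constant $2(L+1)\ln^{5L}N$. Extend it to all configurations with the same constant and with values in $[0,N]$. McDiarmid's inequality, applied to the extension, gives $F\le(q_L^2+o(1))N$ w.o.p.

Combining (\ref{conv}), (\ref{linear}) and (\ref{core}),
\[
g_M(p)\le4\left(\delta-1+\frac1{L+1}\right)^2+16Lp+o(1).
\]
Take $L=\lceil p^{-1/3}\rceil$ if $p>0$, and let $L$ be arbitrarily large if $p=0$. The upper bound in Theorem \ref{two}(c) follows.

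\medskip\noindent\emph{Lower bound.} Since $g_M(p)$ is nonnegative and nondecreasing in $\delta$ and $p$, two cases suffice.
\begin{itemize}
\item For $\delta=1+s$ with $0<s\le1$, and $p=0$, we allow only happy arcs. Put $W=\delta\xi$.
\item For $\delta=1$ and $p>0$, let $s=p^{1/3}/4$. We allow the arcs with $v>0$ and $u>-s/2$. Put $W=\xi+s$.
\end{itemize}
By (\ref{arc}), an allowed arc $i\to j$ has probability at most $(1+o(1))W_i\zeta_j/N$, with asymptotic equality when $\xi_i\le1/a-1$. For exponential $\xi$ we have $\E W=1+s$ and $\E W^2\le8$ in both cases.

For a large constant $K=K(s)$, w.o.p.
\[
\sum_{\zeta_j\le K}\zeta_j\ge(1-s/8)N,\qquad\sum_{\zeta_j\le1}\zeta_j>N/4,\qquad\sum_j\zeta_j^2\le3N.
\]
A round now opens a single couple. Its children are the untouched heads $j$ of its allowed arcs with $\zeta_j\le K$, up to $K$ of them. Roots are chosen with $\zeta_j\le1$, and only roots and children are touched.

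Each round adds a bounded amount to the total $\zeta$-weight of the touched couples, with conditional mean at most $8$. By Azuma's inequality, w.o.p.\ this total stays below $sN/8$ for $T=\lfloor sN/100\rfloor$ rounds. During that time a root is always available, and the possible children have total weight at least $(1-s/4)N$.

Up to $o(1)$ in total variation, the number of children thus dominates a Poisson variable of random mean $(1-s/4)W$, truncated at $K$. Now $(1-s/4)(1+s)\ge1+s/2$. For $K$ large, Lemma \ref{search} therefore applies with some $Z$ satisfying $\E Z\ge1+s/3$ and $\E Z(Z-1)\le8$. From
\[
q=1-\E(1-q)^Z\ge q\,\E Z-\tfrac12q^2\,\E Z(Z-1)
\]
we get $q\ge s/12$.

Keep the first $\lfloor s^2N/2500\rfloor$ members of the resulting line. Close a cycle with a happy arc from their last quarter to their first. The cycle consists of $k$ allowed arcs, with
\[
s^2N/6000\le k\le s^2N/2500.
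\]

It remains to estimate its gain and its losers. In both cases, the integral of $e^{-(u+v)}d\mu$ over the allowed marks is at most $1/2$. By (\ref{count}) and Markov's inequality, w.o.p.\ every cycle of allowed arcs of such a length has $\Gamma\ge k/2$.

In the first case $V=0$. In the second, the integral of $e^\nu d\mu$ over the allowed marks is $1+es<e^{3s}$. So w.o.p.\ every such cycle has $V\le3sk\le2Np$.

Hence $g_M(p)\ge s^2/24000-o(1)$ in both cases. This completes the proof of Theorem \ref{two}.

\section{Market implications}

In this model, an intermediary cannot make two promises at once: that no client will ever be downgraded, and that average satisfaction will stay better than in any stable market by a fixed percentage while information keeps growing. The first promise alone is compatible with the $\sqrt{N/\alpha}$ law of \cite{LZ}.

An intermediary who takes over a stable market faces a definite exchange rate. With no new information, a gain of 19\% requires that about 6\% of the agents or more lose. New acquaintances improve the rate, but it remains finite until their number equals that of the old ones. The reason is that two people who prefer each other leave two spouses behind, and these must be placed better too. On average, such a chain of compensations has $\delta$ continuations at each step.

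Two questions remain open. We have not found the best constant for a rule that hurts nobody: Theorem \ref{one} only places it between $1$ and $C$. In particular, we do not know whether such a rule can match the constant $3\pi/8\approx1.18$ estimated in \cite{LZ} for First Choice. Also, Theorem \ref{two} concerns stable starting points only. First Choice states have a much broader distribution of energies, and may behave differently.

\begin{thebibliography}{99}
\bibitem{GS} D. Gale, L.S. Shapley, College admissions and the stability of marriage, Amer. Math. Monthly 69 (1962) 9.
\bibitem{LZ} P. Laureti, Y.-C. Zhang, Matching games with partial information, Physica A 324 (2003) 49; arXiv:cond-mat/0305101.
\bibitem{Z} Y.-C. Zhang, Happier world with more information, Physica A 299 (2001) 104.
\bibitem{P92} B. Pittel, On likely solutions of a stable marriage problem, Ann. Appl. Probab. 2 (1992) 358.
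\bibitem{ODMZ} M.-J. Om\'ero, M. Dzierzawa, M. Marsili, Y.-C. Zhang, Scaling behavior in the stable marriage problem, J. Phys. I France 7 (1997) 1723.
\bibitem{DO} M. Dzierzawa, M.-J. Om\'ero, Statistics of stable marriages, Physica A 287 (2000) 321.
\bibitem{ABZ} I. Ashlagi, M. Braverman, G. Zhao, Welfare distribution in two-sided random matching markets, preprint (2023).
\bibitem{P24} B. Pittel, On constrained matchings, stable under random preferences, arXiv:2406.10319.
\bibitem{BHN} N. Boehmer, K. Heeger, R. Niedermeier, Theory of and experiments on minimally invasive stability preservation in changing two-sided matching markets, arXiv:2112.05777.
\bibitem{ADS} D. Ahlberg, M. Deijfen, M. Sfragara, Mean field stable matchings, arXiv:2406.04911.
\bibitem{O} J. Ortega et al., The large and likely inefficiency of stable matching mechanisms, arXiv:2407.19831.
\bibitem{ER} P. Erd\H{o}s, A. R\'enyi, On random matrices, Publ. Math. Inst. Hungar. Acad. Sci. 8 (1964) 455.
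\bibitem{K} D.E. Knuth, Mariages stables, Presses de l'Universit\'e de Montr\'eal, 1976.
\bibitem{AC} D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. 49th FOCS (2008) 793.
\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi, The longest path in a random graph, Combinatorica 1 (1981) 1.
\bibitem{KS} M. Krivelevich, B. Sudakov, The phase transition in random graphs: a simple proof, Random Structures Algorithms 43 (2013) 131.
\bibitem{McD} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, p. 148.
\bibitem{B} J.D. Biggins, Chernoff's theorem in the branching random walk, J. Appl. Probab. 14 (1977) 630.
\bibitem{A} D. Aldous, Percolation-like scaling exponents for minimal paths and trees in the stochastic mean field model, Proc. R. Soc. A 461 (2005) 825.
\bibitem{Ka} R.M. Karp, The transitive closure of a random digraph, Random Structures Algorithms 1 (1990) 73.
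\end{thebibliography}
\end{document}
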